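# A NOTE ON THE LARGEST WEIGHT AND PROFIT IN ITEM-PRESERVING REDUCTIONS OF THE COLLAPSING KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Iida and Uno reduced the collapsing knapsack problem to the 0–1 knapsack problem and minimized the coefficients within one particular scheme. We consider all reductions to a single knapsack that keep the given items, give them arbitrary new weights, shift their profits by constants, and add any number of new items. Suppose that at most $m$ items can be packed, and that weights and profits are at most $W$ and $P$. For large $m$ and $2\le W,P\le 2^{m^{1/4}}$, we show that a reduction valid for all such profits needs, in the worst case, a weight of order $m^2W$ and a profit of order $m^2P$. One simple reduction attains both orders. For $P\ge3$ the lower bounds persist, on instances of capacity at most $mW$, even if the reduction knows the sorted profits and the exact optimal value. This case includes the reduction of Iida and Uno.

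## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose weight stays within a given capacity. In the collapsing knapsack problem (CKP) of Posner and Guignard [9], the capacity depends on how many items are chosen. Let $N:=\{1,\dots,n\}$, and write $a(X):=\sum_{i\in X}a_i$, and likewise for other vectors. The problem is

$$
\text{(CKP)}\qquad \text{maximize } c(X)\quad\text{subject to } a(X)\le b(|X|),\quad X\subseteq N. \tag{1.1}
$$

The weights $a_i$ and profits $c_i$ are positive integers, $b(1)\ge\dots\ge b(n)\ge0$ are integers, and $b(0):=0$. We denote the optimal value by $\mathrm{opt}(c)$. Let $m\le n$ be an upper bound on the size of a feasible set. We assume $a_i\le b(1)$ and $c_i\le P$. If all weights are at most $W$, we may also assume $b(1)\le mW$.

Pferschy et al. [7] turned CKP into KP by shifting all weights and profits and adding one large item for each cardinality. Iida and Uno [5] made the coefficients smaller. In the worst case their largest weight is about $2mb(1)$ and their largest profit is of order $nmP$. They describe their coefficients as the smallest possible, but their argument only optimizes the parameters of that scheme. It leaves open, for example, whether many small items could do the work of the large ones. We know of no lower bound on the item coefficients outside that scheme.

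The question has gained importance, because the running times of recent algorithms for KP depend on the largest item coefficient. Bringmann [1] and Jin [6] obtained a nearly quadratic dependence on the largest weight. For polynomially bounded data, the dependence on the largest weight, or on the largest profit, is now subquadratic; see Zhou [11]. A reduction with many small items would suit these algorithms well.

In Section 2 we define the class of reductions and give one whose worst-case largest weight is about half that of [5], and whose largest profit is $O(m^2P)$. Section 3 contains the main result: over the parameter range stated in the abstract, no reduction in the class improves either quantity by more than a constant factor.

## 2. A Reduction with Smaller Items

Fix $a$, $b(\cdot)$ and a set $\mathcal C$ of profit vectors. A *reduction for* $\mathcal C$ consists of a finite item set $M\supseteq N$, integer weights $\alpha_i$ and offsets $\Gamma_i$ for $i\in M$, and integers $B$ and $V$. We require that, for every $c\in\mathcal C$, the problem

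$$
\text{maximize } \Gamma(S)+c(S\cap N)\quad\text{subject to } \alpha(S)\le B,\quad S\subseteq M \tag{2.1}
$$

has optimal value $V+\mathrm{opt}(c)$, and has an optimal solution $S$ such that $S\cap N$ is optimal in (1.1). We say that $S$ *fits* if $\alpha(S)\le B$. There is no restriction on $|M|$, $B$, $V$, the signs of the coefficients, or the time spent in finding them.

If $\mathcal C$ were a single vector, a reduction could simply encode an optimal solution. We consider two larger sets.

- A reduction is *uniform* if $\mathcal C=\{1,\dots,P\}^n$.
- A reduction is *informed*, for a given profit vector $c^*$, if $\mathcal C$ consists of the rearrangements $c$ of $c^*$ with $\mathrm{opt}(c)=\mathrm{opt}(c^*)$.

Thus an informed reduction may depend in any way on the sorted profits and the optimal value. The reduction in [5] uses the sorted profits and the value cmin of a heuristic solution, and its correctness needs only $\mathrm{opt}(c)\ge\mathrm{cmin}$. It is therefore informed, however good the heuristic is.

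**Theorem 1.** *There is a uniform reduction with $m+1$ added items and positive coefficients, in which every weight is at most $(m+1)(b(1)+1)$ and every profit is at most $(m+5)mP$.*

*Proof.* We follow the scheme of [7], except that the cardinality is selected by leaving one large item out. Put $A:=b(1)+1$ and $C:=mP$. Item $i\in N$ receives weight $a_i+A$ and profit $c_i+C$. For $k=0,\dots,m$, large item $k$ has weight $kA+b(k)+1$ and profit $(k+5)C$. Let $B$ be the total weight of the large items minus $1$, and let $V$ be their total profit minus $5C$.

Consider a fitting set $S$ and put $X:=S\cap N$. The set $O$ of large items left out is nonempty. Put $r:=|O|$ and $K:=\sum_{k\in O}k$. The weight constraint reads

$$
|X|A+a(X)\le KA+\sum_{k\in O}(b(k)+1)-1. \tag{2.2}
$$

Hence $|X|\le K+r-1$. The profit of $S$ is

$$
V+c(X)+\bigl(|X|-K-5(r-1)\bigr)C.
$$

If $r\ge2$, then $c(X)\le(rm+r-1)P\le3(r-1)C$, and the profit is below $V$. If $r=1$ and $|X|<K$, then $c(X)<C$, and the profit is again below $V$. If $r=1$ and $|X|=K$, then (2.2) says exactly that $X$ is feasible in (1.1), and the profit is $V+c(X)$. Every feasible $X$ arises in this way. ∎

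**Example.** The instance in [5] has three items of weight 2 and profits $2,3,4$, with $b(1)=5$, $b(2)=4$, $b(3)=3$. Taking $m=2$ and $P=4$ gives $B=29$, $V=104$ and the following items.

| item | 1 | 2 | 3 | large 0 | large 1 | large 2 |
|---|---|---|---|---|---|---|
| weight | 8 | 8 | 8 | 1 | 12 | 17 |
| profit | 10 | 11 | 12 | 40 | 48 | 56 |

The optimum leaves out item 1 and large item 2, and its value is $111=V+7$.

On so small an instance the coefficients of [5] are smaller. The gain in Theorem 1 concerns the worst case for large $m$, and it is paid for with a larger capacity $B$.

## 3. Matching Lower Bounds

**Theorem 2.** *There are absolute constants $\varepsilon>0$ and $m_0$ such that the following holds for all integers $n\ge m\ge m_0$ and $2\le W,P\le2^{m^{1/4}}$.*

*(a) There are $n$ weights $a_i\le W$ and a capacity function for which every uniform reduction satisfies*

$$
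\max_{i\in M}|\alpha_i|\ge\varepsilon m^2W\qquad\text{and}\qquad\max_{i\in M}|\Gamma_i|\ge\varepsilon m^2P. \tag{3.1}
$$

*(b) If $P\ge3$, there is an instance with $n$ items, weights $a_i\le b(1)$ and profits $c^*_i\le P$ for which every informed reduction satisfies (3.1).*

*In both cases at most $m$ items can be packed, $b(1)\le mW$, and $b(\cdot)$ takes only four positive values.*

The two bounds cannot be traded against each other: large profits do not permit small weights, nor the reverse. By (a), weights and profits in $\{1,2\}$ can already force coefficients of order $n^2$.

Define the *type* of an item set $S$ as $\tau(S):=(|S\cap N|,\,a(S\cap N))$. The proof has four steps.

1. We choose $b(\cdot)$ as a staircase whose corners form a parallelogram. Any reduction must penalize fitting sets whose type lies just beyond a corner.
2. Among items of equal CKP weight we find groups that have equal sums in the reduction, however its coefficients were chosen.
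3. Using these groups, we construct many exchanges between two solutions of (2.1). Their effects are differences of numbers lying in an interval about as long as the largest coefficient.
4. The penalties force this interval to be long.

The use of equal partial sums to exchange items is familiar from proximity arguments [2, 8]. Step 2 is in the spirit of Ruzsa's results [10] on equal sums with distinct summands. No result from these papers is needed below.

**The instance.** Let $\omega=2^\ell$ be the largest power of two less than $W$, so that $1+\omega\le W\le2\omega$. Put

$$
L:=\lfloor m/900\rfloor,\qquad h:=\lceil2m^{1/4}\rceil,\qquad H_0:=m^22^{m^{1/4}}.
$$

For large $m$ we have

$$
L\ge70h^2(\ell+1),\qquad 2^h>6hH_0. \tag{3.2}
$$

The *core* consists of the following weight classes:

- $145L$ items of weight $1$;
- $145L$ items of weight $1+\omega$;
- $350h^2$ items of weight $1+2^r$, for each $r$ with $0\le r<\ell$.

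It has $n'\le295L$ items, so $n\ge3n'$. The other items are *spare*. They have weight $1$ in case (a), and weight $b(1)$ in case (b).

Let $\tau_*$ be the type of a set containing one fifth of each core class. Its first coordinate lies between $58L$ and $59L$. Put

$$
x_*:=(25L,\,25L+24L\omega),\qquad e_1:=(L,\,-5L\omega),\qquad e_2:=(2L,\,-15L\omega).
$$

The *corners* $v_j=(k_j,w_j)$, $j=0,1,2,3$, are the points

$$
\tau_*+3x_*+\eta_1e_1+\eta_2e_2,\qquad(\eta_1,\eta_2)=(1,1),\,(2,1),\,(1,2),\,(2,2),
$$

in this order. They satisfy

$$
k_{j+1}=k_j+L,\qquad w_{j+1}\le w_j-5L\omega,\qquad136L\le k_j\le140L,\qquad32L\omega\le w_j\le245L\omega.
$$

For $1\le k\le k_3$, set $b(k):=w_j$, where $j$ is the least index with $k\le k_j$. For $k>k_3$, set $b(k):=0$. The last sentence of Theorem 2 then holds.

Let $\Pi$ be the set of integer points $x_*+\theta_1e_1+\theta_2e_2$ with $0\le\theta_1,\theta_2\le1$. We need two facts about it. The first is that

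$$
\text{every }x\in\Pi\text{ has a partner }\bar x\in\Pi\text{ such that }\tau_*+2x+\bar x\text{ is a corner.} \tag{3.3}
$$

To see this, take $\eta_i=1$ if $\theta_i\le1/2$, and $\eta_i=2$ otherwise. The integer point $\bar x:=3x_*+\eta_1e_1+\eta_2e_2-2x$ has parameters $\eta_i-2\theta_i\in[0,1]$.

Call a vector $\Delta=(\Delta_1,\Delta_2)$ *short* if $|\Delta_1|\le L/2$ and $|\Delta_2|\le L\omega$. The second fact is that

$$
\text{some }Q\subseteq\Pi\text{ with }|Q|\ge L^2\omega/24\text{ has only short differences.} \tag{3.4}
$$

Indeed, there are $|\det(e_1,e_2)|=5L^2\omega$ integer points with $0\le\theta_1,\theta_2<1$. They lie in a $3L\times20L\omega$ rectangle, which is covered by 120 rectangles of size $(L/2)\times L\omega$.

**The first step.** Put $D:=\lfloor P/2\rfloor$ in case (a), and $D:=\lfloor P/3\rfloor$ in case (b). In either case $D\ge P/5$. Given a reduction, define $g_i:=\Gamma_i+D$ for $i\in N$, and $g_i:=\Gamma_i$ for the added items. Let

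$$
d(\Delta):=\max\{0,\ \Delta_1,\ \Delta_2/(2\omega)\}.
$$

The vector $c^*$ for case (b) is specified in the next proof, and does not depend on the reduction.

**Lemma 1.** *Let $X$ be a set of core items of type $v_j+\Delta$, with $\Delta$ short.*

*(i) Every fitting $S$ with $S\cap N=X$ satisfies $g(S)\le V+Dk_j-Dd(\Delta)$.*

*(ii) If $\Delta=0$, some fitting $S$ with $S\cap N=X$ satisfies $g(S)=V+Dk_j$.*

*Proof.* Write $d:=d(\Delta)$, so that $d\le L/2$. Let $U$ be a feasible set of (1.1) whose items all weigh at most $2\omega$. We claim that

$$
|U|-|X\setminus U|\le k_j-d. \tag{3.5}
$$

Let $i$ be the least index with $|U|\le k_i$. Then $a(U)\le w_i$. Also

$$
|X\setminus U|\ge\max\Bigl\{0,\ |X|-|U|,\ \frac{a(X)-a(U)}{2\omega}\Bigr\}.
$$

There are three cases.

- If $i=j$, then $|U|\le k_j$ and $|X\setminus U|\ge d$.
- If $i<j$, then $|U|\le k_j-L<k_j-d$.
- If $i=j+t$ with $t\ge1$, then $|U|\le k_j+tL$ and $|X\setminus U|\ge(5t-1)L/2>tL+d$.

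This proves (3.5). If $\Delta=0$, equality requires $|U|=k_j$ and $X\subseteq U$, that is, $U=X$.

Give profit $2D$ to the items of $X$ and profit $D$ to the others. Then (3.5) becomes

$$
c(U)-c(X)\le D(k_j-d-|X|). \tag{3.6}
$$

For $\Delta=0$ the right side is zero, and the inequality is strict unless $U=X$. In case (a), this $c$ belongs to $\mathcal C$, and (3.6) covers every feasible $U$.

In case (b) we modify $c$. By (3.6), the best value of a feasible set of core items is at most $D(|X|+k_j)\le281LD$. Raise the profits in $X$ from $2D$ to $3D$, one item at a time. Each change raises that best value by $0$ or $D$. It does not increase any difference $c(U)-c(X)$, so (3.6) and its strictness are preserved.

Since $|X|\ge135L$, the $100L$ lightest items of $X$ weigh at most $\frac34(w_0+L\omega)\le w_0$, and so they form a feasible set. The best value would therefore end at $300LD$ or more. Stop when it equals $300LD$.

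Now reassign the profits of the spare items so that altogether $n'$ profits equal $3D$, another $n'$ equal $2D$, and the rest equal $D$. This is possible because $n\ge3n'$. A spare item can only be packed alone, so $\mathrm{opt}(c)=300LD$, and only sets of core items attain it. Neither the sorted profits nor the optimal value depends on $X$. Take $c^*$ to be any one of the vectors so obtained. Then all of them belong to $\mathcal C$.

In both cases, a fitting $S$ with $S\cap N=X$ satisfies

$$
\Gamma(S)+c(X)\le V+\mathrm{opt}(c)\le V+c(X)+D(k_j-d-|X|).
$$

Since $g(S)=\Gamma(S)+D|X|$, this gives (i). If $\Delta=0$, then $X$ is the unique optimum of (1.1). So some optimal $S$ of (2.1) has $S\cap N=X$, and then $\Gamma(S)=V$. This gives (ii). ∎

Adding items of weight $1$ and offset $0$ preserves the definition of a reduction and does not affect the bounds to be proved. After adding enough of them, we may assume that the sets in Lemma 1(ii) have $\alpha(S)=B$. We call such a set a *corner solution*.

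**The second step.** Let $\lambda$ stand for either $\alpha$ or $g$, and call $\lambda_i$ the *label* of item $i$. Put $H:=\max\{1,\max_i|\lambda_i|\}$. We may assume $H\le H_0$, since otherwise the corresponding bound in (3.1) already holds.

**Lemma 2.** *Let $K\ge70h^2$. Any $5K$ items can be divided into five parts of size $K$, with disjoint blocks $T^p_1,T^p_2,\dots$ in part $p$, so that the following hold.*

*(i) For each index $\iota$, the size and the label sum of $T^p_\iota$ do not depend on $p$.*

*(ii) Every integer in $[9h^2,\,K-60h^2]$ is the size of a union of blocks of any one part.*

*Proof.* Consider any pool of $\nu\ge200h^2$ items. Draw items from it uniformly and independently. Let $\mu_t$ be the largest probability with which the label sum of $t$ draws takes a single value. Then $1=\mu_0\ge\mu_1\ge\cdots$, and by (3.2)

$$
\mu_{3h}\ge\frac1{6hH+1}\ge2^{-h}.
$$

Hence $\mu_{3j}\le2\mu_{3j+3}$ for some $0\le j<h$. Put $s:=3j+2$. For $t\in\{s,s+1\}$ we have $t\le3h$ and $\mu_{t-1}\le\mu_{t-2}\le2\mu_t$.

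For each of these two values of $t$, fix a most likely label sum of $t$ draws, and condition on it. A specified draw then equals a specified item with probability at most $\mu_{t-1}/(\nu\mu_t)\le2/\nu$. Two specified draws coincide with probability at most $\mu_{t-2}/(\nu\mu_t)\le2/\nu$. So the probability that the draws repeat an item, or meet a given set of at most $27h$ items, is at most

$$
\frac2\nu\Bigl(\frac{9h^2}2+81h^2\Bigr)<1.
$$

We can therefore choose ten disjoint blocks one after another: five of size $s$ with a common label sum, and five of size $s+1$ with a common label sum. Give each part one block of each size, and remove these items from the pool.

Start with all $5K$ items, and repeat this round until fewer than $200h^2$ remain. Distribute those equally among the parts. Then (i) holds, and each part has more than $K-40h^2\ge30h^2$ items in blocks. A round contributes fewer than $6h$ items to a part, so there are more than $3h$ rounds.

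Choosing one block from each of the first $3h$ rounds gives all the sizes $\sigma,\sigma+1,\dots,\sigma+3h$, for some $\sigma\le9h^2$. The later blocks have size at most $3h$ each and total size more than $K-58h^2$. Adding them one at a time proves (ii). ∎

Apply Lemma 2 to every core class, with $K=29L$ for the two large classes and $K=70h^2$ for the others. Uniting corresponding parts divides the core into sets $N^1,\dots,N^5$, each of type $\tau_*$. We index their blocks in the same way.

**Lemma 3.** *For every $x\in\Pi$ there is an index set $I(x)$ such that $T^p(x):=\bigcup_{\iota\in I(x)}T^p_\iota$ has type $x$ for every $p$.*

*Proof.* Write $x=(k,k+u)$. The definition of $\Pi$ gives $25L\le k\le28L$ and $L\omega\le u\le24L\omega$. By division with remainder,

$$
u-9h^2(\omega-1)=q\omega+\sum_{r<\ell}\beta_r2^r,\qquad\beta_r\in\{0,1\},
$$

where $9h^2\le L-9h^2\le q\le24L$. Take $q$ items of weight $1+\omega$, and $9h^2+\beta_r$ items of weight $1+2^r$ for each $r<\ell$. Complete them to $k$ items with items of weight $1$. The number of these lies between $L-10h^2\ell\ge9h^2$ and $28L$. The resulting type is $x$. By (3.2), every count lies in the range of Lemma 2(ii), so it can be realized by blocks. ∎

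Fix these index sets and put $\varphi(x):=\lambda(T^p(x))$. This number does not depend on $p$.

**The third step.** A pair $Z,Z'$ is a *redistribution* of $S,S'$ if $Z\cup Z'=S\cup S'$ and $Z\cap Z'=S\cap S'$. A redistribution preserves the sum over the two sets of each of $\alpha$, $g$ and $\tau$. Put $\delta:=0$ if $\lambda=\alpha$, and $\delta:=3LD$ if $\lambda=g$. The label sums of any two corner solutions differ by at most $\delta$.

**Lemma 4.** *There is an integer-valued function $f:\Pi\to[-\delta,H]$ with the following property. For all $x,y\in\Pi$, there are corner solutions $S,S'$ and a redistribution $Z,Z'$ of them such that*

$$
\tau(Z)=\tau(S)+x-y,\qquad\lambda(Z)=\lambda(S)+f(x)-f(y). \tag{3.7}
$$

*Proof.* Let $x^+$ maximize and $x^-$ minimize $\varphi$ on $\Pi$, and put $\rho:=\varphi(x^+)-\varphi(x^-)$. Number the parts so that $\lambda(N^1)\ge\lambda(N^2)$. With the partners from (3.3), define

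$$
\begin{aligned}
X&:=N^1\cup T^3(x^+)\cup T^4(x^+)\cup T^5(\bar x^+),\\
X'&:=N^2\cup T^3(x^-)\cup T^4(x^-)\cup T^5(\bar x^-).
\end{aligned}
$$

The types of both sets are corners, and $\lambda(X)-\lambda(X')\ge2\rho-\rho=\rho$. Extend them to corner solutions $S=X\cup Y$ and $S'=X'\cup Y'$, where $Y,Y'\subseteq M\setminus N$. Then

$$
\lambda(Y')-\lambda(Y)\ge\rho-\delta. \tag{3.8}
$$

Pass from $Y_0:=Y$ to $Y_R:=Y'$ by switching the membership of the items in their symmetric difference, one at a time. For $x\in\Pi$, consider the numbers

$$
\varphi(x)-\varphi(x^+)+\lambda(Y_r)-\lambda(Y_0),\qquad r=0,\dots,R.
$$

The first is at most $0$, the last is at least $-\delta$ by (3.8), and consecutive ones differ by at most $H$. Let $r(x)$ be the first index at which the number is at least $-\delta$, and let $f(x)$ be that number. Then $-\delta\le f(x)\le H$.

Suppose that $r(x)\ge r(y)$. In both $S$ and $S'$, switch the membership of the following items:

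- the added items switched in steps $r(y)+1,\dots,r(x)$;
- the items of the blocks $T^2_\iota$ with $\iota\in I(x)\setminus I(y)$, which lie in $S'\setminus S$;
- the items of the blocks $T^1_\iota$ with $\iota\in I(y)\setminus I(x)$, which lie in $S\setminus S'$.

Each of these items belongs to exactly one of $S,S'$, so the resulting pair $Z,Z'$ is a redistribution. Corresponding blocks have equal types and equal label sums. Hence $\tau(Z)-\tau(S)=x-y$, and

$$
\lambda(Z)-\lambda(S)=\lambda(Y_{r(x)})-\lambda(Y_{r(y)})+\varphi(x)-\varphi(y)=f(x)-f(y).
$$

If $r(x)<r(y)$, apply the construction to $(y,x)$, and then interchange the names $S,Z$ with $S',Z'$. ∎

**The fourth step.** We now prove the two bounds in (3.1).

*Proof of the weight bound.* Take $\lambda=\alpha$, and suppose that $f(x)=f(y)$ for some $x,y\in Q$. The sets $Z,Z'$ of Lemma 4 then both have weight $B$, so both fit. Since $x-y$ is short, Lemma 1(i) gives

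$$
g(Z)\le g(S)-Dd(x-y),\qquad g(Z')\le g(S')-Dd(y-x).
$$

But $g(Z)+g(Z')=g(S)+g(S')$. Therefore $d(x-y)=d(y-x)=0$, which means $x=y$. So $f$ is injective on $Q$, with integer values in $[0,H]$, and

$$
H+1\ge|Q|\ge L^2\omega/24\ge L^2W/48.
$$

This is the first bound in (3.1). ∎

*Proof of the profit bound.* Take $\lambda=g$. By (3.4), there is $Q'\subseteq Q$ with $|Q'|\ge L^2/24$ whose second coordinates are all congruent modulo $\omega$. Put $\psi(x):=x_1+x_2/\omega$. Its values on $Q'$ differ by at most $3L/2$. List $Q'$ in nondecreasing order of $f$, with ties in nondecreasing order of $\psi$.

Let $x$ immediately precede $y$ in this list. We first show that

$$
f(y)-f(x)\ge Dd(x-y). \tag{3.9}
$$

The sets $Z,Z'$ of Lemma 4 have total weight $2B$, so at least one of them fits. If $Z'$ fits, Lemma 1(i) gives

$$
0\le f(y)-f(x)=g(Z')-g(S')\le-Dd(y-x).
$$

Then $f(y)=f(x)$, and $y\le x$ in both coordinates. As $y\ne x$, we get $\psi(y)<\psi(x)$, contrary to the order of the list. Hence $Z$ fits, and Lemma 1(i) together with (3.7) gives (3.9).

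Next we show that

$$
1\le\psi(y)-\psi(x)+5d(x-y). \tag{3.10}
$$

Both $x_1-y_1$ and $(x_2-y_2)/\omega$ are integers. If $d(x-y)=0$, they are nonpositive and not both zero, so $\psi(y)-\psi(x)\ge1$. Otherwise $d(x-y)\ge1/2$, and (3.10) follows from $\psi(x)-\psi(y)\le3d(x-y)$.

Insert (3.9) into (3.10) and sum over consecutive pairs. Both $\psi$ and $f$ telescope, so

$$
\frac{L^2}{24}-1\le\frac{3L}2+\frac{5(H+3LD)}{D}.
$$

Consequently $\max_i|\Gamma_i|\ge H-D\ge D(L^2/120-5L)$. Since $D\ge P/5$, this is the second bound in (3.1), and Theorem 2 is proved. ∎

We have not tried to optimize $\varepsilon$, $m_0$ or the exponent $1/4$. Some upper limit on $W$ is necessary. By Frank and Tardos [3], a knapsack inequality on $q$ binary variables has an equivalent one with integer coefficients of magnitude $2^{O(q^3)}$, and this applies to the output of Theorem 1.

The collapse of the capacity is responsible for a full factor of $m$ in each bound. If $b(k)=b(1)$ for all $1\le k\le m$, the problem is a KP with a cardinality constraint, whose reductions are discussed by Iida [4]. It then suffices to shift the items by $A$ and $C$ as in Theorem 1, add $m$ dummy items of weight $A$ and profit $C$, and set $B:=mA+b(1)$. At most $m$ items fit, and taking fewer than $m$ earns less than the dummies alone. The resulting weights are $O(mW)$ and the profits are $O(mP)$. The feasible region in Theorem 2 is a union of just four such regions, so the second factor of $m$ is the cost of combining them in one knapsack. In particular, the theorem does not extend to methods that solve several knapsack problems.

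Finally we return to running times. Take $n=m$ and polynomially bounded $W=P\ge2$. For polynomially bounded data, the bound in [11] is $\tilde O(|M|+H^{1.834+\epsilon})$ for any fixed $\epsilon>0$, where $H$ is the smaller of the largest weight and the largest profit. On the instances of Theorem 2, every reduction covered there has $H=\Omega(n^2W)$. That guarantee is then no better than order $(n^2W)^{1.834}$, whereas dynamic programming over cardinality and weight solves CKP directly in $O(n^3W)$ time. No choice of coefficients for such a reduction brings the first bound down to the second.
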